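# Relaxation time and computational power of memristive circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits made only of memristors and constant voltage sources have been proposed as analog optimizers, but the class of problems they solve has remained open. We determine it for the circuit equation of Caravelli, Traversa and Di Ventra, with identical devices, decay term $\alpha w$ ($\alpha>0$) and hard saturation. The governing parameter is $\xi=R_{off}/R_{on}-1\ge1$. For every topology, all voltages and every initial state, a circuit of $N$ devices spends at most $O(N\xi)$ decay times in appreciable motion. For large $\xi$, circuits of $O(\log\xi)$ devices attain this bound up to logarithmic factors, by physically executing a long run of the network simplex method. With this run as a clock, $N=O(m+\log T)$ memristors can iterate a Boolean map of $m$ gates $T=2^k$ times, provided $\xi\ge N^{17}T$. The computation tolerates small bounded disturbances. Predicting an output that tolerates such disturbances is P-complete when $\xi$, the voltages and the inverse tolerance are polynomially bounded, and PSPACE-complete when they are written in binary.

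**Keywords:** memristive circuits; relaxation time; network simplex method; computational complexity

## 1. Introduction

A memristor is a resistor whose value records the current that has passed through it [1]. Since it can both store and process information, it has been proposed as a basis for new computing architectures [2,3]. The simplest case is a circuit containing nothing but memristors and batteries. Its exact equation of motion was derived in [4].

Caravelli [5] attached an approximate Lyapunov function to this equation and related it to quadratic binary optimization, Hopfield networks and spin glasses. He asked how the topology affects the relaxation, and left open which optimization class these circuits belong to. A corrected Lyapunov function, derived for unsaturated devices, was later found by Caravelli, Sheldon and Coffrin [6,7] and studied further in [8]. These works give no general bound on the relaxation time and no classification of computational power.

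We provide both. In the worst case, the number of devices plays the role of memory and the resistance ratio plays the role of running time. No topology and no choice of voltages can keep $N$ devices active for longer than $O(N\xi)$. Conversely, a suitable circuit carries out an arbitrary computation whose length is $\xi$ up to a polynomial factor in $N$. It needs no clock signal, capacitor or transistor. The link between the two statements is that memristors with a large resistance ratio perform simplex pivots for minimum cost flow.

Several ingredients have precedents. Dennis [9] identified the equilibria of diode networks with optimal flows. Our long simplex run uses the bridge recursion of Zadeh [10], see also [11], modified so that the costs stay bounded. The closest result on computational power is due to Šíma and Orponen [12], who drive a simulation by a counter inside a continuous Hopfield network. They can choose amplifiers and couplings freely, whereas here all devices are identical and passive, and Kirchhoff's laws fix the couplings. Our gates are a form of stateful logic [13], which is normally driven by external pulses. The upper bound uses a noncausal multiplier of Zames–Falb type [14], and its functional reduces to that of [6,7] when no device saturates.

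The results are stated in the main text and proved in the Appendices.

## 2. Memristive circuits

Consider a connected directed multigraph with $N$ edges. Edge $e$ carries a resistance $R_{on}(1+\xi w_e)$, with $0\le w_e\le1$, in series with a constant source $S_e$. The equation studied in [5] is

$$\frac{d\vec w}{dt}=\alpha\vec w-\frac1\beta(I+\xi\Omega W)^{-1}\Omega\vec S, \tag{1}$$

where $W=\mathrm{diag}(\vec w)$ and $\Omega$ is the orthogonal projector on the cycle space. We assume $\alpha,\beta>0$ and $\xi\ge1$. This is the "flipped" parametrization of [8]. The "direct" one is a different model, which we do not treat.

Measure time in units of $1/\alpha$, current in units of $\alpha\beta/R_{on}$ and voltage in units of $\alpha\beta\xi$. Put $\epsilon=1/\xi$, $r_e=\epsilon+w_e$ and $s=\vec S/(\alpha\beta\xi)$. Then

$$\dot w_e=[w_e-i_e],\qquad \epsilon i=\Omega(s-Wi). \tag{2}$$

The bracket imposes saturation. It equals its argument, except that it is zero when $w_e\in\{0,1\}$ and the argument points out of $[0,1]$. The second equation says that the current $i$ is conserved at the nodes, and that there are node potentials $\phi$ with

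$$v_e:=r_ei_e=\phi_x-\phi_y+s_e\qquad\text{for } e=(x,y).$$

A projected Lipschitz vector field on a cube has a unique forward solution [15], so (2) is well posed.

A device is *on* if $w_e=0$ and *off* if $w_e=1$. It stays on while its current is positive, and stays off while its current is below 1. A *$\delta$-trajectory* is an absolutely continuous solution of $\dot w_e=[w_e-i_e+\zeta_e(t)]$ for some measurable disturbances with $|\zeta_e|\le\delta$. The letter $C$ denotes absolute constants.

### Relaxation time for arbitrary circuits

For an integer $k\ge0$, call the interval $[k,k+1]$ *active* if some $w_e$ varies by at least $1/5$ in it. We count active intervals because a trajectory can also wait arbitrarily long near an unstable fixed point.

**Theorem 1.** *For every circuit, all sources and every initial state, the solution of (2) satisfies*

$$\int_2^\infty\sum_e w_e\dot w_e^2\,dt\le CN\xi .$$

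*In particular, there are at most $CN\xi$ active intervals.*

The constants depend on neither the graph nor the voltages. The proof is in Appendix A.

## 3. Asymptotic states and network optimization

One attractor is always easy to find. Let $i^*$ minimize, over the cycle space, the strictly convex function

$$\sum_e\Big(\frac\epsilon2 i_e^2+\frac12\min(i_e,0)^2-s_ei_e\Big). \tag{3}$$

Set $w^*_e=0$ if $i_e^*>0$, and $w_e^*=1$ otherwise. The optimality condition is $\epsilon i^*=\Omega(s-W^*i^*)$, so $i^*$ is the current in the state $w^*$. Every velocity points strictly out of the cube there, and hence $w^*$ is asymptotically stable.

Convex quadratic programs are solvable exactly in polynomial time [16], while finding a local optimum of a quadratic binary function is PLS-complete [17]. Thus, unless PLS problems are solvable in polynomial time, no efficient embedding makes *every* binary attractor efficiently decodable into such a local optimum. Any further power must come from the route taken from the initial state. We now describe routes that can be controlled completely.

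Take a directed network with costs $|c_a|\le2$, and a spanning tree $\mathcal T$ whose arcs carry positive integer flows $f_a$. The other arcs carry no flow. The tree determines potentials $\pi^{\mathcal T}$, zero at a fixed root, such that the *tension*

$$\pi_x^{\mathcal T}-\pi_y^{\mathcal T}-c_a,\qquad a=(x,y),$$

vanishes on $\mathcal T$. The tension is minus the reduced cost. A simplex pivot adds an arc of positive tension and pushes flow around the resulting cycle until an arc empties.

**Definition.** Fix $0<\eta\le1/20$. A sequence $\mathcal T_1,\dots,\mathcal T_{L+1}$ is a *clean run* if:

1. For $k\le L$, one arc has tension $\Delta_k\in[1+\eta,5/4]$ and all others have tension at most $1-\eta$.
2. The pivot on that arc moves one unit of flow, empties exactly one arc, and produces $\mathcal T_{k+1}$.
3. In $\mathcal T_{L+1}$ all tensions are at most $1-\eta$.

A clean run therefore follows Dantzig's rule, stopping at a fixed tolerance.

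We turn the network into a circuit as follows. Each arc $a$ becomes a memristor with source $-c_a$. In parallel with each $a\in\mathcal T_1$ we place a *supply*, which is a memristor with the same orientation and source $-Jf_a$. Here $J=N^8$, and $N$ is the total number of devices.

Further memristors may be attached as a *load*. Write $\|\phi\|$ for the largest absolute potential of a network node, with the root grounded. A load is *admissible* if the currents it draws from these nodes have total absolute value at most $C_0N(1+\|\phi\|)$, both initially and for as long as $\|\phi\|\le N^5$ has held.

**Theorem 2.** *Fix $\eta$ and $C_0$, and let $N$ be sufficiently large. Consider the circuit of a clean run with flows at most $F$ and an admissible load, and let $\xi\ge J^2F$. Start with the arcs of $\mathcal T_1$ on, and all other arcs and all supplies off. Along every $\eta/4$-trajectory, time splits into $L+1$ plateaus, separated by windows of length $20N^2/J^2$, with the following properties.*

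1. *On plateau $k$ we have $\phi=\pi^{\mathcal T_k}+o(1)$. In the windows, $\|\phi\|=O(N^4)$.*
2. *For $k\le L$, the length of plateau $k$ lies between*
$$\tfrac12\log\Big(1+\frac{3}{4(\Delta_k-1+\eta)}\Big)\quad\text{and}\quad 1+\tfrac12\log\Big(1+\frac2\eta\Big).$$
*It ends with the memory of the entering arc falling from $1/2$ to $o(1)$ within time $1/3$.*
3. *The last plateau is infinite. After one time unit of it, the arcs of $\mathcal T_{L+1}$ are on and all other arcs are off, permanently. The supplies are always off.*

Here $o(1)$ refers to $N\to\infty$ and is uniform in $k$, $L$, $F$ and $\xi$. Errors do not accumulate, because saturation erases them at every pivot. The proof is in Appendix B.

## 4. An application: iteration of a function

Appendix C constructs exponentially long clean runs and uses them to drive logic gates made of the same memristors.

**Theorem 3.** *There is an absolute $\delta_0>0$ with the following property. Let $\Phi:\{0,1\}^\nu\to\{0,1\}^\nu$ be given by a Boolean circuit with $m\ge\nu$ gates of fan-in at most two, and let $T$ be a power of two. In time polynomial in $m$ and $\log T$ one can construct a memristive circuit with*

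$$N\le C(m+\log T),\qquad \|s\|_\infty\le N^9T,$$

*and, for any given $x$, a binary initial state. If $\xi\ge N^{17}T$, every $\delta_0$-trajectory from this state comes to rest within time $CmT$, at a binary state in which $\nu$ designated devices hold $\Phi^T(x)$. The trajectory has at least $T/C$ active intervals.*

Taking $\Phi$ fixed and $T$ as large as allowed shows that Theorem 1 has the right dependence on $\xi$.

**Corollary.** *For all sufficiently large $\xi$, some circuit of $O(\log\xi)$ memristors has a trajectory with at least $\xi/(C\log^{17}\xi)$ active intervals.*

We can now answer the question about the computational class. In the *prediction problem* we are given a graph, rational sources, integers $\xi$ and $1/\delta$, a binary initial state and an edge $e$. We are promised that $w_e$ tends to the same bit along every $\delta$-trajectory, and must find that bit. Put

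$$\Lambda=N+\xi+\|s\|_\infty+1/\delta .$$

**Theorem 4.** *The prediction problem is solvable in time polynomial in $\Lambda$ and the input length, using space polynomial in the input length alone. As a promise problem, it is P-complete when a bound on $\Lambda$ is supplied in unary, and PSPACE-complete when all numbers are in binary. Both hardness statements hold for a fixed $\delta$.*

The proof is in Appendix D.

## Concluding remarks

With polynomially bounded parameters, circuits obeying (1) compute robustly what a digital computer computes in polynomial time, and nothing more. In this regime no topology yields a robust solver for an NP-hard problem, unless P = NP. With an exponentially large ratio and voltages, the same circuits reach all of PSPACE, in exponential physical time.

The exponent 17 is not optimized, and the ratios required by Theorem 3 are far beyond those of present devices. We have not proved hardness at a fixed $\xi$, nor that the factor $N$ in the bound on active intervals is necessary. Theorem 1 and the algorithm of Theorem 4 hold for every $\xi\ge1$.

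## Appendix A. Derivation of the relaxation bound

Relations involving derivatives hold almost everywhere. Write $y_e=w_ei_e$, and drop the index when discussing one device. Since $\dot w=0$ almost everywhere on $\{w=0\}\cup\{w=1\}$, equation (2) gives

$$y=w^2-w\dot w-\lambda,\qquad \lambda:=(1-i)\mathbf 1_{w=1}\ge0,\qquad (1-w)i\ge-(1-w)\dot w. \tag{A1}$$

For a bounded signal $g$, define its average over the future,

$$\hat g(t)=2\int_0^\infty e^{-2u}g(t+u)\,du .$$

This is the unique bounded solution of $d\hat g/dt=2(\hat g-g)$.

### A.1. Distance from the convex solution

With $i^*$ and $w^*$ as in (3), put $y^*=W^*i^*$, $j=i-i^*$, $d=y-y^*$ and $a_e=|i_e^*|$. Let $\sum_+$ and $\sum_-$ run over the devices with $w_e^*=0$ and $w^*_e=1$, respectively. Define

$$V_+=\tfrac12\sum\nolimits_+aw^2,\qquad V_-=\tfrac12\sum\nolimits_-a(1-w)^2,\qquad V=V_++V_-,\qquad X=\sum\nolimits_+ay,$$

$$D=\epsilon\|j\|^2+\sum\nolimits_+wi^2+\sum\nolimits_-\big(wj^2+(1-w)a^2\big).$$

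Norms in this appendix are Euclidean. In the first group $d=wi$, and in the second $d=wj+(1-w)a$. By convexity,

$$\epsilon\|j\|^2+\|d\|^2\le D. \tag{A2}$$

We have $\epsilon j=-\Omega d$, and therefore

$$0=\epsilon\|j\|^2+j\cdot d=D-X+\sum\nolimits_-a(1-w)i.$$

Together with (A1), this yields

$$D+\dot V_-\le X\le2V_+-\dot V_+ . \tag{A3}$$

Averaging (A3) over the future gives $-2V_-\le\hat X\le2V_+$.

In the first group, $\epsilon(i-a)^2+wi^2\ge\epsilon wa^2/2$. Hence, by Cauchy–Schwarz,

$$D\ge\frac\epsilon2\sum_e a_e^2|w_e-w_e^*|\ge\frac{2V^2}{N\xi}.$$

So (A3) implies $\dot V\le2V-D\le2V-2V^2/(N\xi)$. Comparison with the logistic equation gives $V(t)\le N\xi/(1-e^{-2t})$, whatever $V(0)$ is. For $t\ge1$ it follows that

$$V(t)\le2N\xi,\qquad\int_t^{t+1}D\le6N\xi,\qquad\hat D(t)\le14N\xi . \tag{A4}$$

### A.2. An inequality for one memristor

**Lemma A.** *Let $w:[t_0,t_1]\to[0,1]$ be Lipschitz with $w(t_0)=w(t_1)=1$. Let $\mu\ge0$ satisfy $\dot\mu=2\mu$. Then*

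$$\int_{t_0}^{t_1}\big(3(1-w)\mu-\mu^2\big)\,dt\le\frac{81}{85}\int_{t_0}^{t_1}w\dot w^2\,dt .$$

*Proof.* Let $z(t)>0$ be the mean of $w$ over $[t_0,t]$ with weight $e^{2u}du$. Then $\dot z=\kappa(t)(w-z)$ with $\kappa\ge2$. With $c=85/36$, define

$$\Psi(w,z)=\begin{cases}0,& z\ge w,\\ c\,w(w-z)^2,&\frac25w\le z\le w,\\ \dfrac{w^4}{2z}-\dfrac25w^3,&z\le\frac25w.\end{cases}$$

The last two expressions both equal $\frac{17}{20}w^3$ at $z=\frac25w$, so $\Psi$ is locally Lipschitz for $z>0$. We claim that

$$\Psi_w^2\le-8w(w-z)\Psi_z .$$

In the middle region this reads $c(3w-z)^2\le16w^2$, which holds because $c\,(13/5)^2<16$. In the last region it reads $(w-\frac35z)^2\le w(w-z)$, which holds for $z\le\frac59w$. Consequently, where $z<w$,

$$\dot\Psi=\Psi_w\dot w+\kappa(w-z)\Psi_z\le\Psi_w\dot w-\frac{\Psi_w^2}{4w}\le w\dot w^2 .$$

Elsewhere $\dot\Psi=0$ almost everywhere, and $\Psi\to0$ as $t\downarrow t_0$.

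Next, $\Psi(1,z)\ge c(1-z)^2$ for $0<z\le1$. There is equality for $z\ge2/5$. For smaller $z$ the difference is decreasing in $z$, because $4cz^2(1-z)<1$. With $z=z(t_1)$ we conclude that $\int w\dot w^2\ge c(1-z)^2$.

Finally, put $b=\mu(t_1)-\mu(t_0)$. Then $\int3(1-w)\mu=\frac32(1-z)b$ and $\int\mu^2\ge b^2/4$. Their difference is at most $\frac94(1-z)^2$, and $9/(4c)=81/85$. ∎

For one device let $\mu=\hat\lambda\ge0$. By (A1),

$$\hat y=w^2-\mu,\qquad y-\hat y=\tfrac12\dot\mu-w\dot w .$$

Define $\Pi=-\frac13w^3+(\frac32-w)\mu-\frac14\mu^2$.

On $\{w=1\}$ we have $i=1-\mu+\dot\mu/2$, so $i(y-\hat y)-\dot\Pi=\dot\mu^2/4\ge0$. On $\{w<1\}$ we have $\dot\mu=2\mu$. There $i=w-\dot w$ if $w>0$, and $i\ge0$ if $w=0$. Substitution gives

$$i(y-\hat y)-\dot\Pi\ge w\dot w^2+\mu^2-3(1-w)\mu .$$

Inside an interval $(t',t'')$, the set $\{w<1\}$ is a countable union of open intervals. Lemma A applies to all but at most two of them. On each exceptional one,

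$$\int(\mu^2-3\mu)\,dt=\tfrac12\int(\mu-3)\,d\mu\ge-\tfrac94 .$$

Therefore

$$\int_{t'}^{t''}i(y-\hat y)\,dt\ge\Pi(t'')-\Pi(t')+\frac4{85}\int_{t'}^{t''}w\dot w^2\,dt-\frac92 . \tag{A5}$$

This used only the device law, and holds for any bounded driving current.

### A.3. Summation over the circuit

By (2), $\Omega i=i$ and $\Omega(y-\hat y)=-\epsilon(i-\hat i)$. Hence

$$i\cdot(y-\hat y)=-\epsilon\,i\cdot(i-\hat i)\le-\epsilon\,\hat i\cdot(i-\hat i)=\frac\epsilon4\frac d{dt}\|\hat i\|^2 . \tag{A6}$$

Let $\mathcal E=\frac\epsilon4\|\hat i\|^2-\sum_e\Pi_e$. Summing (A5) and using (A6),

$$\frac4{85}\int_{t'}^{t''}\sum_ew_e\dot w_e^2\,dt\le\mathcal E(t'')-\mathcal E(t')+\frac92N . \tag{A7}$$

Substituting $\mu=w^2-\hat y$ gives

$$\mathcal E=\tfrac14\big(\epsilon\|\hat i\|^2+\|\hat y\|^2\big)+\tfrac12\sum_e(1-w_e)(3+w_e)\hat y_e+O(N).$$

Since $\epsilon\,i^*\cdot\hat j=-i^*\cdot\hat d$, the first bracket equals

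$$\epsilon\|i^*\|^2+\|y^*\|^2+\epsilon\|\hat j\|^2+\|\hat d\|^2-2\hat X .$$

By (A2) and Jensen's inequality, it differs from a constant by at most $\hat D+4V$. The middle term of $\mathcal E$ has absolute value at most

$$2\sum_e|\hat d_e|+2\sum\nolimits_-(1-w)a\le2N+\hat D+D.$$

By (A4), every unit interval in $[1,\infty)$ contains a time at which $D\le6N\xi$. At all such times, $\mathcal E$ is within $CN\xi$ of one constant. Choosing such times $t'\in[1,2]$ and $t''\to\infty$ in (A7) proves the integral bound.

If $w$ varies by $\theta$ in a unit interval, Cauchy–Schwarz gives

$$\int w\dot w^2\ge\tfrac49\theta^3 \tag{A8}$$

on that interval. This bounds the number of active intervals and proves Theorem 1. ∎

## Appendix B. Dynamics of a pivot

Let $\mathcal T\to\mathcal T'$ be a pivot, with entering arc $e$, leaving arc $l$ and tension $\Delta$. Its *checkpoint* is the state in which $w_e=1/2$, the arcs of $\mathcal T$ are on, and all other arcs and supplies are off. We show that each checkpoint leads exactly to the next.

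### B.1. Standing estimates

We work up to the first time at which one of the bounds

$$\|\phi\|\le N^5,\qquad 1\le i_e\le N^2J,\qquad w_a\ge\tfrac13\ \ (a\notin\mathcal T+e) \tag{B1}$$

becomes an equality. We will see that this does not happen before the next checkpoint. Currents and potentials are continuous in time.

Under (B1), the supply of an arc with initial flow $f$ carries current $-Jf+O(N^5)$, so it stays off. The arcs outside $\mathcal T+e$ and the load contribute $O(N^6)$ in total. Pivots preserve the net flow at each node, so current conservation gives

$$i_a=Jf_a+\sigma_ai_e+O(N^6),\qquad a\in\mathcal T. \tag{B2}$$

Here $\sigma_a$ is $1$ for arcs traversed forwards by the cycle of $e$, $-1$ for those traversed backwards, and $0$ otherwise.

Arcs with $\sigma_a\ge0$ carry at least $J/2$ and stay on. Let $B$ be the set of backward arcs. We have $f_l=1$, and $f_a\ge2$ on $B\setminus l$. Thus

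$$i_e+i_l=(1+o(1))J,\qquad i_a\ge i_l+J/2\quad(a\in B\setminus l). \tag{B3}$$

An arc of $\mathcal T+e$ that is on has voltage at most $\epsilon J(F+N^2+1)=O(N^{-6})$ in absolute value. The voltage law around the cycle therefore reads

$$v_e-\sum_{a\in B}v_a=\Delta+o(1). \tag{B4}$$

If $i_e=1$, all currents in $B$ are positive and $v_e\le\frac12+\epsilon$, contrary to (B4). So $i_e>1$, and $w_e$ is nonincreasing.

### B.2. The entering arc starts to conduct

Let $t_1$ be the first time with $i_l=2$. Until then all tree arcs stay on, so $\phi=\pi^{\mathcal T}+o(1)$. The arcs outside $\mathcal T+e$ carry at most $1-\eta+o(1)$ and stay off. Moreover $v_e=\Delta+o(1)$, and

$$\frac d{dt}r_e^2=2r_e(w_e+\zeta_e)-2v_e\le-1 .$$

Before $w_e$ can vanish, $i_e=v_e/r_e$ would exceed $2J$. By (B3), $t_1$ therefore occurs within time $1/3$, and

$$r_e(t_1)=(1+o(1))\Delta/J .$$

### B.3. The window

Let $u=t-t_1$ range over $[0,20N^2/J^2]$. The cycle current may overshoot, so several arcs of $B$ may begin to turn off. We show that only $l$ continues to do so.

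**Flux.** Currents in $B$ are at least $-2N^2J$, so $w_a=O(N^{-4})$ on $B$ throughout the window. Hence $r_a\dot r_a=-v_a+O(N^{-4})$ on $B+e$. This includes the times when an arc is on. Integrating (B4),

$$\sum_Br_a^2-r_e^2=(2+o(1))\Delta u-(1+o(1))\Delta^2/J^2 . \tag{B5}$$

Since $r_e$ is nonincreasing, $\sum_Br_a^2\le3u+o(J^{-2})$. In particular $r_a=O(N/J)$ on $B$.

We also have $r_a\le r_l$ on $B$. Equality holds at $t_1$, and whenever $w_a>w_l$, (B3) gives $\dot w_a<\dot w_l$.

**The bounds (B1) stay strict.** By (B2), arcs with $f_a>N^2+1$ stay on. The other arcs of $B+e$ carry current $O(N^2J)$, and so have voltage $O(N^3)$. Thus $\|\phi\|=O(N^4)$, and the memories of arcs outside $\mathcal T+e$ move by $o(1)$ during the window.

Next we claim that

$$r_e+r_l\ge\frac1{5J\sqrt N}.$$

For $u\le3\Delta/(4J^2)$, this follows from $\dot r_e+\dot r_l\ge-(1+o(1))J$. For larger $u$, it follows from (B5) and $Nr_l^2\ge\sum_Br_a^2$.

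Suppose that $i_e=N^2J$. Then $i_l\le-(N^2-2)J$, and every arc of $B$ that is not on carries at most $2J$. The left side of (B4) is then at least

$$(r_e+r_l)(N^2-2-2N)J-o(1),$$

which tends to infinity. This is a contradiction.

**The other arcs return.** Let $u\ge N^2/J^2$. By (B5), $r_l\ge\sqrt N/J$. Let $R$ and $\Sigma$ be the sums of $r_a$ and $v_a$ over the arcs of $B\setminus l$ that are not on. Since $v_e>0$, (B4) gives $r_li_l\ge-\Sigma-2$. By (B3),

$$\Sigma\ge R\Big(\frac J2-\frac{\Sigma+2}{r_l}\Big).$$

As $1+R/r_l\le N$, we get $\Sigma\ge RJ/(4N)$. The quantity $Y=\sum_{B\setminus l}(r_a^2-\epsilon^2)$ is at most $R^2$, so

$$\dot Y\le4R-2\Sigma\le-\frac{2J}{5N}\sqrt Y .$$

At $u=N^2/J^2$ we have $\sqrt Y\le2N/J$. Hence $Y=0$ from $u=11N^2/J^2$ onwards.

Still for $u\ge N^2/J^2$, suppose that $i_l>0$. Then all voltages in $B$ are positive, and (B3) and (B4) give $r_li_l\le v_e\le2$. So in every case $i_l\le2J/\sqrt N$ and $i_e\ge J/2$. It follows that $w_e$, which is at most $2/J$, reaches zero within time $5/J^2$ and stays there.

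At the end of the window, all arcs of $\mathcal T'$ are on and $r_l\ge\sqrt N/J$.

### B.4. Recovery

While the arcs of $\mathcal T'$ are on, $\phi=\pi^{\mathcal T'}+o(1)$ and $v_l=-\Delta+o(1)$. Thus $r_l^2$ grows at rate at least 2 until $l$ is off, which takes time at most $\frac12+o(1)$. Meanwhile $|i_l|\le2J/\sqrt N$. By (B2) and (B3), every arc of $\mathcal T'$ carries at least $J/3$, so these arcs do stay on.

The remaining arcs of tension at most $1-\eta$ return to the off state in time $o(1)$. If there is no next pivot, the arcs now stay fixed forever.

Otherwise, let $\Delta'$ be the tension of the next entering arc. Its resistance obeys

$$\frac d{dt}r^2=2\big(r^2-\Delta'+\rho(t)\big),\qquad|\rho|\le\eta/2,$$

starting from $r=1+o(1)$. Its memory reaches $1/2$ after a time between

$$\tfrac12\log\Big(1+\frac3{4(\Delta'-1+\eta)}\Big)\quad\text{and}\quad\tfrac12\log\Big(1+\frac2\eta\Big).$$

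The lower bound exceeds $0.6$, so $l$ is already off by then. This is the next checkpoint, and (B1) has stayed strict.

It remains to start the induction. In the initial state, the tree currents are at most $JF+O(N(1+\|\phi\|))$. Hence

$$\|\phi-\pi^{\mathcal T_1}\|\le N\epsilon\big(JF+O(N(1+\|\phi\|))\big),$$

which gives $\phi=\pi^{\mathcal T_1}+o(1)$. The argument of this subsection, with no leaving arc, leads to the first checkpoint. At every checkpoint $i_e=2\Delta+o(1)$, so (B1) is strict there. This proves Theorem 2. ∎

## Appendix C. Construction of the computing circuit

### C.1. The clock

Put $K=1+3\eta$. We define networks $\mathcal N_j$ with terminals $P,Q$, lengths $L_j$, and flows depending on a real parameter $\tau$. The net outflow is constant at interior nodes, and equals $\tau$ plus a constant at $P$.

The network $\mathcal N_0$ is a chain $P=b_0,b_1,\dots,b_M=Q$, and $L_0=M$. Its $k$-th *gap* consists of an arc $b_k\to b_{k-1}$ with flow $(k-\tau)_+$ and an arc $b_{k-1}\to b_k$ with flow $(\tau-k)_+$. All costs are zero.

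The network $\mathcal N_{j+1}$ contains one copy of $\mathcal N_j$, whose terminals we call $p,q$. It has new nodes $P,z_1,z_2,z_3,Q$ and five *switches*, each made of an old arc and a new arc.

| $k$ | old arc (cost 0) | new arc | cost $c_k$ of new arc |
|---|---|---|---|
| 1 | $z_1\to P$ | $P\to z_1$ | $-2\eta$ |
| 2 | $p\to z_3$ | $z_3\to q$ | $4\eta$ |
| 3 | $z_2\to z_1$ | $z_1\to z_2$ | $-4\eta$ |
| 4 | $Q\to q$ | $p\to Q$ | $4\eta$ |
| 5 | $z_3\to z_2$ | $z_2\to z_3$ | $-2\eta$ |

With $\sigma=\tau-L_j$, old arc $k$ carries $(k-\sigma)_+$ and new arc $k$ carries $(\sigma-k)_+$. The inner copy has parameter

$$\tau'=L_j+\min(\sigma,\,2,\,6-\sigma).$$

Conservation at $p$ and $q$ follows from

$$\tau'+(2-\sigma)_++(\sigma-4)_+=L_j+2,\qquad\tau'+(\sigma-2)_++(4-\sigma)_+=L_j+4 .$$

At the other nodes it is immediate. Set $L_{j+1}=2L_j+5$. Switches 2 and 4 reverse the inner network, and the other three cancel their costs.

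**Lemma C.** *Each $\mathcal N_j$ has the following properties.*

*(a) If $\tau\notin\{1,\dots,L_j\}$, the arcs with positive flow form a spanning tree. If $\tau=k\in\{1,\dots,L_j\}$, they form a spanning forest of two trees separating $P$ from $Q$. Moving to $\tau=k\pm\frac12$ adds one arc $a_k^\pm$.*

*(b) If $\tau<1$ or $\tau>L_j$, then $\pi_P=\pi_Q$ and all tensions are at most $4\eta$.*

*(c) If $\tau=k\in\{1,\dots,L_j\}$ and we impose $\pi_P-\pi_Q=\pm K$, then $a_k^\pm$ has tension in $[1+\eta,1+5\eta]$. All other tensions are at most $1-\eta$.*

*Proof.* The claims are immediate for the chain. For the inductive step, switch $k$ uses its old arc for $\sigma<k$, its new arc for $\sigma>k$, and neither for $\sigma=k$. The partial sums $C_k=c_1+\dots+c_k$ satisfy $|C_k|\le2\eta$ and $C_0=C_5=0$.

When the inner support is a spanning tree, contracting it leaves the five switches in series. When it is a forest, the switches are all old or all new, and they connect $P$ and $Q$ to different inner terminals. This proves (a).

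If $\tau'<1$ or $\tau'>L_j$, then $\pi_p=\pi_q$. The unused arc of a conducting switch $k$ then has tension $-c_k\le4\eta$. Since $C_0=C_5=0$, this proves (b).

For (c) there are three cases.

- *$1\le\tau\le L_j$.* All switches are old, $\tau'=\tau$, and the inner network sees $\pm K$. The new arcs 2 and 4 have tension $\pm K-4\eta\le1-\eta$. The other new arcs have tension at most $4\eta$. Apply the inductive hypothesis.
- *$\sigma=k\in\{1,\dots,5\}$.* Here $\tau'>L_j$. New arc $k$ has tension $\pm K-C_k$, and old arc $k$ has tension $\mp K+C_{k-1}$. All other tensions are at most $4\eta$.
- *$6\le\sigma\le L_j+5$.* All switches are new. The inner network sees $\mp K$, and $\tau'$ decreases as $\tau$ increases. The old arcs 2 and 4 have tension $\mp K-4\eta\le1-\eta$, and the other old arcs have tension at most $4\eta$. Apply the inductive hypothesis with the opposite sign. ∎

Take $j$ with $2^j=2T$, and put $L=L_j=2T(M+5)-5$. Add an arc $P\to Q$ of cost $K$ and flow $L+1-\tau$. The net outflow is now constant at every node. By Lemma C, the supports at $\tau=1,\dots,L+1$ form a clean run with $\Delta_k\le1+5\eta$. The flows start at most $L$ and change by at most one per pivot, so we may take $F=2L$.

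The three cases also describe what the innermost chain sees. In a *forward sweep*, the gaps $1,\dots,M$ in turn carry the potential drop $K$. In a *backward sweep*, the gaps $M,\dots,1$ in turn carry $-K$. All other gaps carry zero, as do all gaps between sweeps. The run contains $2T$ alternating sweeps, beginning with a forward one.

### C.2. The logical scheme

Write $\Phi$ as a circuit of $O(m)$ NOR gates, of fan-in and fan-out at most two, acting on the negated inputs. Give it distinct output gates $y_1,\dots,y_\nu$ that feed no other gate. Padding with dummy gates makes $N$ as large as Theorem 2 requires.

We use $M=O(m)$ *cells*, one for each gap, listed in this order:

- the *forward cells*: the input inverters $\bar x_k$, then the gates in topological order;
- the *backward cells*: the registers $x_k$, then the inverters $\bar y_k$.

In addition to the wires of the NOR circuit, we have the wires $y_k\to\bar y_k\to x_k\to\bar x_k$. A wire has weight $\gamma=2$ within a class and $\gamma=1$ between classes. The total weight $\Gamma_g$ at a cell $g$ is at most 8. Its threshold $\vartheta_g$ is $1/2$ for $\bar x_k$ and $\bar y_k$, and $3/2$ otherwise.

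The bit 1 is represented by the on state. To *reset* a cell is to turn it off. To *evaluate* an off cell is to turn it on exactly when $\omega_g<\vartheta_g$, where $\omega_g$ is the total weight of its neighbors that are on. A forward sweep evaluates the forward cells and then resets the backward ones. A backward sweep evaluates the backward cells and then resets the forward ones.

Start with $x$ in the registers and every other cell off. When a cell is evaluated, its successors in the same class are off. A successor in the other class contributes at most 1, and this occurs only for cells with threshold $3/2$ and inputs of weight 2. Every cell therefore computes the NOR of its inputs. Two sweeps replace $x$ by $\Phi(x)$ and leave the forward cells off.

### C.3. Realization by memristors

A *resistor with offset $E$* from node $x$ to node $y$ consists of a memristor $x\to y$ with source $-J-E$ and a memristor $y\to x$ with source $-J+E$. Both start off, and they stay off while $|\phi_x-\phi_y-E|<J$. Their net current is $2(\phi_x-\phi_y-E)/(1+\epsilon)$. Offsets are zero unless stated.

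Fix a large even constant $G$. Cell $g$ has nodes $g^+,g^-$ and the following parts.

- A data memristor $g^+\to g^-$ with no source.
- $2G$ resistors from $g^+$ to $b_{g-1}$, and $2G$ from $g^-$ to $b_g$. For a backward cell, the two chain nodes are interchanged.
- $G/2$ resistors from $g^+$ to $g^-$ with offset
$$E_g=1-6\eta+\frac1G\Big(1+\frac23\Gamma_g+\frac13\vartheta_g\Big).$$

A wire of weight $\gamma_{gh}$ consists of $\gamma_{gh}$ resistors between $g^+$ and $h^+$, and as many between $g^-$ and $h^-$.

After fixing $G$, choose a rational $\eta\le1/(10G)$ so small that

$$\tfrac12\log\Big(1+\frac1{8\eta}\Big)>5+\log(1+40G),$$

and set $\delta_0=\eta/4$. The left side is the lower bound on plateau lengths given by Theorem 2.

Let $U_g=\pm(\phi_{b_{g-1}}-\phi_{b_g})$, with the plus sign for forward cells. Subtracting the current laws at $g^+$ and $g^-$ gives, for the data memristor,

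$$(3G+\Gamma_g)v_g+(1+\epsilon)i_g=H_g:=GE_g+2GU_g+\sum_h\gamma_{gh}v_h . \tag{C1}$$

The quantities $v_g$ and $i_g$ have the same sign. At a cell maximizing $|v_g|$, (C1) therefore gives $|v_g|\le\frac13|E_g|+\frac23|U_g|$.

Adding the two current laws shows that $\phi_{g^+}+\phi_{g^-}$ is a weighted average of the corresponding sums for neighboring cells and for its two chain nodes. Hence all cell potentials are $O(1+\|\phi\|)$. The resistors stay off while $\|\phi\|\le N^5$, and the load is admissible. Since $F=2L\le NT$, Theorem 2 applies when $\xi\ge N^{17}T$.

In a window, the data currents are $O(N^4)$, so each data memory moves by $o(1)$. Now consider a plateau that begins with every data memory within $o(1)$ of its intended binary value. All $v_g$ are $O(1)$, and all cells but at most one have $U_g=o(1)$. By (C1),

$$i_g=\frac{H_g}{(3G+\Gamma_g)r_g+1+\epsilon}.$$

The implied constants below do not depend on $G$, and $N$ is large in terms of $G$.

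**Holding ($U_g=o(1)$).** Here $H_g=G+O(1)$. Near the off state, $v_g$ and $i_g$ equal $\frac13+O(1/G)$. Near the on state, $i_g\ge G/2$ and $v_g=o(1)$. In both cases the cell returns to its binary value in time $o(1)$ and stays there.

**Resetting ($U_g=-K+o(1)$).** Here $H_g=-G+O(1)$, so $i_g\le-1/4$. The cell turns off within time 5 and stays off.

**Evaluating ($U_g=K+o(1)$).** All neighbors are holding, so

$$H_g=3G+\Gamma_g+1+\tfrac13(\vartheta_g-\omega_g)+O(1/G),\qquad|\vartheta_g-\omega_g|\ge\tfrac12 .$$

If $\omega_g>\vartheta_g$, then $i_g\le1-1/(20G)$ near the off state, so the cell returns to that state and stays there. Otherwise $i_g\ge1+1/(20G)$ for every value of $w_g$. Since $\delta_0\le1/(40G)$, the cell then turns on within time $\log(1+40G)$ and stays on.

Each operation finishes within its plateau. By induction the circuit follows the scheme of C.2, and on the final plateau it holds $\Phi^T(x)$ forever.

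There are $O(M+j)$ devices, and their sources are bounded by $JF\le N^9T$. The run takes time $O(L)=O(mT)$. Each of the $L$ descents in Theorem 2(2) makes an interval active, and consecutive descents are more than $1/2$ apart. This proves Theorem 3. ∎

## Appendix D. Complexity of prediction

**Hardness.** Evaluating a topologically ordered NOR circuit of fan-in and fan-out at most two is P-complete [18]. Apply Theorem 3 with $T=1$ and $\xi=N^{17}$. The construction is local and can be carried out in logarithmic space, and $\Lambda$ is polynomially bounded.

For PSPACE-hardness, let $\Phi$ be the transition map of a polynomial-space Turing machine on $\nu$-bit configurations, with halting configurations fixed. Take $T=2^\nu$ and $\xi=N^{17}T$, and read the acceptance bit. All numbers have polynomially many digits.

**Algorithm.** The map $w\mapsto i(w)$ has norm at most $\xi\|s\|_2$ and Lipschitz constant at most $\xi^2\|s\|_2$. It is computable exactly by rational linear algebra.

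Let $\delta'\le\delta/4$ be an inverse polynomial in $\Lambda$, to be fixed below. At each point of a dyadic time grid, round the velocity $w-i(w)$ and follow it, with saturation, until the next grid point. If the step and the rounding error are at most $\delta'/\mathrm{poly}(\Lambda)$, this produces a $\delta'$-trajectory. Each coordinate needs $O(\log\Lambda)$ bits.

Stop at the first grid point where $|[w_a-i_a]|\le\delta$ for every edge $a$. Remaining there forever is a $\delta$-trajectory, so by the promise $w_e$ is the required bit. Only the current state is stored.

**Running time.** Consider the numerical trajectory continued without stopping. Each device obeys the undisturbed law with current $i-\zeta$, so (A5) holds for that current. Inequality (A6) holds for the true current $i$. The integrands in the two differ by at most $\mathrm{poly}(\Lambda)\delta'$, and all boundary terms are at most $\mathrm{poly}(\Lambda)$. Thus

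$$\int_0^t\sum_aw_a\dot w_a^2\,du\le\mathrm{poly}(\Lambda)\,(1+\delta't).$$

Among the first $\lceil1/\delta'\rceil$ unit intervals, one has integral at most $\mathrm{poly}(\Lambda)\delta'$. By (A8) and the Lipschitz bound, we can choose $\delta'$ so that every $w_a$ and every $w_a-i_a$ varies by less than $\delta/4$ on that interval.

Suppose that at its end $w_a-i_a>\delta$ and $w_a<1$. Then the disturbed velocity before saturation was at least $\delta/2$ throughout. So $w_a$ was nondecreasing, never reached 1, and rose by at least $\delta/2$. This is a contradiction. The case $w_a-i_a<-\delta$ and $w_a>0$ is symmetric.

The stopping condition therefore holds at the end of this interval, after polynomially many steps. This proves Theorem 4. ∎
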